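# A short proof of the Voting Gibbs convergence rates, with application to misspecified priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Voting Gibbs classifier replaces an integral over a Bayesian posterior by a vote among $N$ posterior samples. Ng and Jordan (2001) proved that its additional relative error is always $O(1/\sqrt N)$, and is $O(1/N)$ under a local density condition. We derive both rates from Markov's inequality alone. The first comes from multiplying a first-moment bound by a second-moment bound, and the second needs only the fourth moment in addition. The proof covers every $N\ge1$ and both versions of the algorithm, with constants no larger than the original ones. We also give a short proof of Ng and Jordan's bound for misspecified priors and feature selection.

## 1 Introduction

Bayesian predictions are often computed by sampling, so it matters how many samples a good prediction takes. In binary classification, a single posterior sample gives at most twice the Bayes error. Ng and Jordan (2001) showed that a vote among $N$ samples reduces this factor to $1+O(1/\sqrt N)$. The factor improves to $1+O(1/N)$ when the posterior class probability has a density that varies by a bounded ratio near $1/2$.

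The difficulty in their theorem is that the hidden constants may not depend on the Bayes error, however small it is. Hoeffding's additive bound does not shrink in proportion to that error. The original proof therefore adds a multiplicative Chernoff lemma and divides the inputs into two ranges for the first rate and three for the second.

The first rate also belongs to the theory of nearest neighbors, since a vote among $N$ sampled labels has the limiting error of the $N$-nearest neighbor rule (Cover & Hart, 1967). There, Devroye (1981) found the asymptotically best constant, which we do not attempt to match. The statement closest to ours is the factor $1+\sqrt{8/N}$ of Shalev-Shwartz and Ben-David (2014, Theorem 19.5), obtained for $N\ge10$ from a multiplicative Chernoff bound and an estimate of the resulting function. Gao et al. (2016) take the same route and state a smaller constant. A variance argument is also classical (Devroye et al., 1996, Chapter 5), but its bound scales with the square root of the Bayes error. For the second rate, Lopes (2013) and Cannings and Samworth (2017) give asymptotic expansions of the absolute error under smoothness assumptions.

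In this paper, we show that no exponential inequality is needed. At an input with Bayes error $\alpha$, the first and second moments each bound the chance of a wrong vote by a multiple of $\alpha$. Neither bound is good enough alone, but their product is exactly the square of the desired inequality. Moment bounds for majority votes are standard (e.g., Germain et al., 2015), and our fourth-moment calculation is the one in Cantelli's proof of the strong law of large numbers. Our contribution is the way they are combined.

Section 2 fixes notation, and Section 3 gives the complete proof of the main theorem. Section 4 turns to misspecified priors, and Section 5 summarizes.

## 2 Setting and notation

### 2.1 Bayesian classification

A parameter $\theta$ is drawn from a prior $p_\Theta$. Given $\theta$, an input $x\in X$ receives the label $y=1$ with probability $f_\theta(x)$, and $y=0$ otherwise. The training set $S$ consists of $m\ge0$ independently labeled inputs drawn iid from a distribution $D$. Write

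$$\overline y(x)=\Pr[y=1\mid x,S]=\int f_\theta(x)\,p_\Theta(d\theta\mid S).$$

The Bayesian optimal classifier $h_B$ outputs 1 exactly when $\overline y(x)\ge1/2$.

### 2.2 The two voting rules

The learner holds a prior $\hat p_\Theta$, which may differ from $p_\Theta$. The Voting Gibbs classifier $h_{VG(N)}$ draws $\theta^1,\dots,\theta^N$ iid from $\hat p_\Theta(\cdot\mid S)$, forms votes $v_1,\dots,v_N$, and outputs 1 exactly when their average is at least $1/2$. In one version, $v_i$ is an independently sampled Bernoulli$(f_{\theta^i}(x))$ label. In the other, $v_i=f_{\theta^i}(x)$.

We treat the two versions together. Given $x$ and $S$, the votes are iid in $[0,1]$ and independent of the true label. When $\hat p_\Theta=p_\Theta$, their mean is $\overline y(x)$.

### 2.3 Measures of error

Let $\varepsilon_x(h)=\Pr[h(x)\ne y\mid x,S]$, where the probability includes any randomness in $h$. For a test distribution $D'$, let $\varepsilon(h)=\mathrm E_{x\sim D'}[\varepsilon_x(h)]$. The *additional relative error* of $h$ is $(\varepsilon(h)-\varepsilon(h_B))/\varepsilon(h_B)$. We state our bounds with the denominator cleared, so that they also make sense when $\varepsilon(h_B)=0$.

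## 3 The case of correct priors

The following is Theorem 1 of Ng and Jordan (2001), with explicit constants. The restrictions $B\ge1$ and $\delta\le1/2$ cost no generality, because the hypothesis remains true when $B$ is increased or $\delta$ is decreased.

**Theorem 1** *Suppose $\hat p_\Theta=p_\Theta$. For all $X$, $D'$, $S$ and $N\ge1$,*

$$\varepsilon(h_{VG(N)})-\varepsilon(h_B)\le\sqrt{\frac8N}\;\varepsilon(h_B).\tag{1}$$

*Suppose also that, for $x\sim D'$, the variable $\overline y(x)$ has a density $p$ with $\sup_J p\le B\inf_J p$ on $J=[\frac12-\delta,\frac12+\delta]$, where $B\ge1$ and $0<\delta\le\frac12$. Then*

$$\varepsilon(h_{VG(N)})-\varepsilon(h_B)\le\frac{4B}{\delta N}\;\varepsilon(h_B).\tag{2}$$

**Proof.** Fix $x$, and put

$$\alpha=\min\{\overline y,1-\overline y\}=\varepsilon_x(h_B),\qquad t=\tfrac12-\alpha,\qquad q=\Pr[h_{VG(N)}(x)\ne h_B(x)].$$

Agreeing with $h_B$ gives error $\alpha$ and disagreeing gives error $1-\alpha$, so the additional error at $x$ is $\Delta=2tq$.

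The variables $z_i=|v_i-h_B(x)|$ are iid in $[0,1]$ with mean $\alpha$. Their variance satisfies $\sigma^2\le\alpha-\alpha^2\le\frac14$, and their fourth central moment satisfies $\kappa\le\sigma^2$. Their average $\overline z$ therefore has

$$\mathrm E\,\overline z=\alpha,\qquad 
\mathrm E(\overline z-\alpha)^2=\frac{\sigma^2}{N}\le\frac\alpha N,\qquad 
\mathrm E(\overline z-\alpha)^4=\frac{\kappa+3(N-1)\sigma^4}{N^3}\le\frac1{4N^2}.$$

A disagreement forces $\overline z\ge\frac12$, that is, $\overline z-\alpha\ge t$. Markov's inequality now gives

$$q\le2\alpha,\qquad t^2q\le\frac\alpha N,\qquad t^4q\le\frac1{4N^2}.\tag{3}$$

Multiplying the first two bounds, we obtain

$$\Delta=2\sqrt{q\cdot t^2q}\le\sqrt{\frac8N}\;\alpha.\tag{4}$$

Averaging over $x\sim D'$ proves (1).

For (2), let $x\sim D'$ and $\mu=\inf_J p$. On $[0,\delta]$, the density of $t=|\overline y-\frac12|$ lies between $2\mu$ and $2B\mu$. Using $q\le1$, the third bound in (3), and the substitution $s=2Nt^2$, we get

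$$\mathrm E[\Delta\,1_{t\le\delta}]\le2B\mu\int_0^\infty 2t\min\{1,(2Nt^2)^{-2}\}\,dt=\frac{B\mu}N\int_0^\infty\min\{1,s^{-2}\}\,ds=\frac{2B\mu}N,$$

whereas

$$\mathrm E[\alpha\,1_{t\le\delta}]\ge2\mu\int_0^\delta(\tfrac12-t)\,dt\ge\frac{\mu\delta}2.$$

Hence $\mathrm E[\Delta\,1_{t\le\delta}]\le\frac{4B}{\delta N}\mathrm E[\alpha\,1_{t\le\delta}]$. When $t>\delta$, the second bound in (3) gives $\Delta\le\frac{2}{\delta N}\alpha\le\frac{4B}{\delta N}\alpha$. Adding the two contributions proves (2). □

**Remark (comparison with the original proof).** We keep three things from Ng and Jordan: the standard identity $\Delta=2tq$, the split at $t=\delta$ that the hypothesis dictates, and the comparison of two integrals through $\inf_J p$. Their two exponential lemmas, the separate treatment of $\alpha<0.1$, and the maximization over $\alpha$ are no longer needed. Their constants, for $N\ge2$ and $\delta\le1/4$, are $48$ in (1) and $\max\{10/k,\,5/\delta^2,\,4B/\delta\}$ in (2), where $k\approx0.305$.

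**Remark (dependent samples).** Only low moments were used. Thus (1) holds for identically distributed votes that are merely pairwise independent, and (2) holds if they are four-wise independent. More generally, if dependence inflates the variance of the average vote by a factor of at most $\tau$ at each $x$, then (1) holds with $N/\tau$ in place of $N$. This is the relevant form when the samples come from a stationary Markov chain.

## 4 Misspecified priors, with application to feature selection

The pointwise bound (4) also yields Ng and Jordan's second theorem. Suppose the inputs have $d$ features. The learner's prior picks $r$ uniformly from $\{0,\dots,d\}$, then a uniformly random set $R$ of $r$ relevant features, and then $\theta$ from some distribution $\hat p_\Theta(\cdot\mid R)$. The true prior is $p_\Theta=\hat p_\Theta(\cdot\mid R^*)$ for a fixed set $R^*$ of size $r^*$, so $h_B$ knows which features are relevant.

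**Theorem 2** *Suppose $D=D'$. Let $N,m_0\ge1$ and $0<\rho<1$, and let the training set size $m$ be uniform on $\{\lceil(1-\rho)m_0\rceil,\dots,m_0\}$. Then, with expectations over $m$ and $S$,*

$$\mathrm E[\varepsilon(h_{VG(N)})]\le\left(1+\sqrt{\frac8N}\right)\left(\mathrm E[\varepsilon(h_B)]+\sqrt{\frac{2(r^*+1)\log(d+1)}{\rho\,m_0}}\right).$$

In particular, the last square root is at most $\eta$ once $m_0\ge2(r^*+1)\log(d+1)/(\rho\eta^2)$. This sample size is logarithmic in the number of features.

As in the original paper, the theorem follows from a bound for arbitrary priors, which we prove in Appendix A. If $m$ is uniform on a finite set $I$, then

$$\mathrm E[\varepsilon(h_{VG(N)})]\le\left(1+\sqrt{\frac8N}\right)\left(\mathrm E[\varepsilon(h_B)]+\sqrt{\frac{2\,\mathrm{KL}(p_\Theta\|\hat p_\Theta)}{|I|}}\right).\tag{5}$$

The following deduction from (5) is Ng and Jordan's.

**Proof of Theorem 2.** The learner gives $R^*$ the probability $w=1/\big((d+1)\binom d{r^*}\big)$, so $\hat p_\Theta\ge w\,p_\Theta$. Therefore

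$$\mathrm{KL}(p_\Theta\|\hat p_\Theta)\le\log(1/w)\le(r^*+1)\log(d+1).$$

Now apply (5), noting that $|I|=m_0-\lceil(1-\rho)m_0\rceil+1\ge\rho m_0$. □

## 5 Summary

Both convergence rates of Voting Gibbs follow from three moments of the average vote. The first and second give the distribution-free rate $1/\sqrt N$. The second and fourth give the rate $1/N$ under the density condition. The same pointwise estimate, combined with the chain rule for KL-divergence, handles misspecified priors.

## A Proof of the bound for misspecified priors

This appendix proves (5), and is not needed for Theorem 1. We measure KL-divergence in nats and use three standard facts (Cover & Thomas, 2006):

1. The chain rule: $\mathrm{KL}(P_{UV}\|Q_{UV})=\mathrm{KL}(P_U\|Q_U)+\mathrm E_P[\mathrm{KL}(P_{V|U}\|Q_{V|U})]$.
2. Passing to marginals cannot increase the divergence.
3. Pinsker's inequality: $\mathrm{KL}(\mathrm{Bernoulli}(a)\|\mathrm{Bernoulli}(\hat a))\ge2(a-\hat a)^2$.

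The first half of the proof is the perturbation step used in nearest neighbor analyses (Shalev-Shwartz & Ben-David, 2014; Gao et al., 2016). The second half is the usual argument from universal prediction (see Merhav & Feder, 1998), which Ng and Jordan carry out by induction.

**Theorem 3** *Suppose $D=D'$, and let $m$ be chosen uniformly, independently of $\theta$ and the examples, from a nonempty finite set $I$ of nonnegative integers. Then (5) holds for all priors $p_\Theta,\hat p_\Theta$ and all $N\ge1$.*

**Proof.** Put $c=1+\sqrt{8/N}$ and $K=\mathrm{KL}(p_\Theta\|\hat p_\Theta)$. We may assume $K<\infty$. Then $p_\Theta\ll\hat p_\Theta$, so the learner's posterior is almost surely defined.

Draw $n=1+\max I$ examples from the true model. Let $a_i$ and $\hat a_i$ be the probabilities that $y_{i+1}=1$, given $x_{i+1}$ and the first $i$ examples, under $p_\Theta$ and $\hat p_\Theta$ respectively.

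Condition on these data, and let $u$ be the probability that Voting Gibbs outputs 1. Against a Bernoulli$(a)$ label, its error is $L(a)=u(1-a)+(1-u)a$, while the optimal error is $b(a)=\min\{a,1-a\}$. The votes have mean $\hat a_i$, so (4) gives $L(\hat a_i)\le c\,b(\hat a_i)$. Since $L$ and $b$ are both 1-Lipschitz,

$$L(a_i)\le c\,b(\hat a_i)+|a_i-\hat a_i|\le c\,\big(b(a_i)+2|a_i-\hat a_i|\big).$$

Because $D=D'$, example $m+1$ is distributed as a test example. Hence

$$\mathrm E[\varepsilon(h_{VG(N)})]\le c\,\big(\mathrm E[\varepsilon(h_B)]+2\,\mathrm E|a_m-\hat a_m|\big).\tag{6}$$

The two models agree given $\theta$, so their joint laws for $\theta$ and the $n$ examples have divergence $K$. Their laws for the examples alone therefore have divergence at most $K$. Expand this divergence by the chain rule. The inputs contribute nothing, and Pinsker's inequality applied to each label gives

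$$K\ge2\sum_{i=0}^{n-1}\mathrm E(a_i-\hat a_i)^2\ge2|I|\,\mathrm E(a_m-\hat a_m)^2\ge2|I|\,\big(\mathrm E|a_m-\hat a_m|\big)^2.$$

Thus $2\,\mathrm E|a_m-\hat a_m|\le\sqrt{2K/|I|}$, and (6) yields (5). □

Taking $I=\{0,\dots,n-1\}$ also recovers Ng and Jordan's bound on the average online error over $n$ rounds.
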